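# An exact criterion for the inertial safeguard in proximal and contraction methods for monotone variational inclusion and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial proximal and contraction algorithm of Abuchu, Ugwunnadi and Narain for a common solution of a monotone inclusion and a fixed point problem of a continuous pseudocontraction in a real Hilbert space. The algorithm has anchor weights $\alpha_n\to0$ with $\sum\alpha_n=\infty$, inertial parameters at most $\theta\le1$, and a safeguard $c_n$ on the length of the inertial step. The usual analysis needs $c_n=o(\alpha_n)$. For arbitrary such weights and nonincreasing $c_n$, we obtain necessary and sufficient conditions for guaranteed strong convergence. Up to and including an explicit threshold $\theta_*$, no safeguard is needed. For $\theta_*<\theta<1$, the condition is that $c_n^2$ be negligible against $\alpha_n$ in an averaged sense. For $\theta=1$, provided $1/c_n$ has bounded increments, the condition is that the accumulated excess of $c_n^2$ over $\varepsilon\alpha_n$ be itself negligible for every $\varepsilon>0$. The two conditions differ in general. If $1/\alpha_n$ has bounded increments, both reduce to $c_n=o(\sqrt{\alpha_n})$. Necessity is shown on a single problem in $\mathbb R^3$ that does not depend on the two sequences.

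*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25.

*Keywords:* monotone variational inclusion, pseudocontractive mapping, inertial method, safeguard, strong convergence.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal A:\mathcal H\to2^{\mathcal H}$ is maximal monotone and $f:\mathcal H\to\mathcal H$ is monotone. The monotone variational inclusion problem is to

$$\text{find }x\in\mathcal H\text{ such that }0\in\mathcal Ax+fx.\tag{1.1}$$

It contains monotone variational inequalities and composite convex minimization. We write $\Omega$ for its solution set. Given a pseudocontractive mapping $S$ with fixed point set $F(S)$, we seek a point of $\Gamma:=\Omega\cap F(S)$.

In 2001, Alvarez and Attouch [2] studied the inertial proximal method

$$x_{n+1}=(I+\mu_n\mathcal A)^{-1}\big(x_n+\theta_n(x_n-x_{n-1})\big).$$

They proved weak convergence when $\sup\theta_n<1$ and $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$. The series converges automatically if $\{\theta_n\}$ is nondecreasing with supremum below $1/3$. For relaxed iterations this bound takes the form $\theta(1+\theta)<\kappa(1-\theta)^2$, where $\kappa$ depends on the relaxation [3, 12]. Cortild and Peypouquet [7] tested such bounds on plane rotations.

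Maingé [11] combined inertia with regularization to obtain strong convergence to a minimum-norm fixed point. Strongly convergent methods with small inertial parameters and no safeguard appear in [9, 14].

Zhang and Wang [19] adapted the projection and contraction method of He [8] to (1.1). In 2023, Abuchu, Ugwunnadi and Narain [1] added inertia, an anchor and the resolvent $S_\lambda$ of $S$:

$$\begin{cases}\nu_n=(1-\alpha_n)\big(x_n+\theta_n(x_n-x_{n-1})\big),\\ u_n=(I+\mu_n\mathcal A)^{-1}(\nu_n-\mu_nf\nu_n),\\ y_n=\nu_n-\gamma\beta_n\big(\nu_n-u_n-\mu_n(f\nu_n-fu_n)\big),\\ x_{n+1}=(1-\sigma_n)y_n+\sigma_nS_{\lambda_n}y_n.\end{cases}\tag{1.2}$$

The inertial parameters are arbitrary subject to

$$0\le\theta_n\le\theta,\qquad\theta_n\|x_n-x_{n-1}\|\le c_n,\tag{1.3}$$

where $\theta\in[0,1]$. Their Theorem 3.7 asserts strong convergence for Lipschitz $f$. Its printed hypothesis $c_n=o(\sigma_n)$ says only that $c_n\to0$, but its proof uses $c_n=o(\alpha_n)$. The latter condition is standard for strongly convergent inertial methods; see Tan and Cho [15]. It allows the inertial step to be treated as an error term. Recently, Babu, Irfan, Yao and Zhao [4] studied a contraction method for non-Lipschitz $f$ with small nondecreasing inertia. Their strong convergence result requires strong monotonicity.

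In this paper we ask exactly which safeguards make (1.2) converge. We assume that $S$ is a continuous self-mapping of a closed convex set and that $\inf\lambda_n>0$. Let $\sigma\le1$ be an upper bound for $\sigma_n$, and define

$$\frac1\kappa=\frac{\gamma}{2-\gamma}+\frac{\sigma}{2-\sigma},\qquad\theta_*=\frac{2\kappa}{1+2\kappa+\sqrt{1+8\kapp a}}.\tag{1.4}$$

Equivalently, $\theta_*$ is the unique root in $(0,1)$ of $\theta(1+\theta)=\kappa(1-\theta)^2$.

Call a nonnegative sequence $\{e_n\}$ *negligible* if $\sum_{k=m}^ne_k=o\big(1+\sum_{k=m}^n\alpha_k\big)$ as $m\to\infty$, uniformly in $n\ge m$. Define the *backlog* by

$$b_0^\varepsilon=0,\qquad b_n^\varepsilon=\max\{0,\ b_{n-1}^\varepsilon+c_n^2-\varepsilon\alpha_n\}.\tag{1.5}$$

This is Lindley's recursion [10]. For nonincreasing $\{c_n\}$, we prove that strong convergence is guaranteed:

- always, if $\theta\le\theta_*$;
- if and only if $\{c_n^2\}$ is negligible, when $\theta_*<\theta<1$;
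- if and only if every backlog $\{b_n^\varepsilon\}$ is negligible, when $\theta=1$ and $1/c_n$ has bounded increments.

No monotonicity or regularity of $\{\alpha_n\}$ is required. The number $\theta_*$ and quadratic conditions on the inertial term are familiar from the works cited above. To our knowledge, the two exact criteria are new. With a line search, the convergence statements also hold when $f$ is only uniformly continuous on bounded sets.

## 2. Preliminaries

We write $[t]_+=\max\{t,0\}$. For a closed convex set $C$, $N_C$ is its normal cone and $P_C$ is the projection onto it. The resolvent of $M$ is $J_\mu^M=(I+\mu M)^{-1}$.

**Definition 2.1.** A mapping $S:C\to\mathcal H$ is *pseudocontractive* if $I-S$ is monotone.

**Lemma 2.2** ([5, 6, 13]). *Let $M$ be maximal monotone and let $C$ be nonempty, closed and convex.*

1. *$J_\mu^M$ is firmly nonexpansive, and its fixed point set $M^{-1}0$ is closed and convex.*
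2. *For each $x$, the quotient $\|x-J_\mu^Mx\|/\mu$ is nonincreasing in $\mu$, and $J_\mu^Mx$ converges strongly as $\mu\downarrow0$.*
3. *If $x_n\rightharpoonup x$, $x_n'\in Mx_n$ and $x_n'\to0$, then $0\in Mx$.*
4. *$M+f$ is maximal monotone for continuous monotone $f:\mathcal H\to\mathcal H$. So is $g+N_C$ for continuous monotone $g:C\to\mathcal H$.*

Let $S:C\to C$ be continuous and pseudocontractive. Then $\mathcal B=I-S+N_C$ is maximal monotone. Its zeros are the points with $x=P_CSx=Sx$, so $\mathcal B^{-1}0=F(S)$. The resolvent of $S$ used in [1, 18] is $S_\lambda=J_\lambda^{\mathcal B}$.

From now on, $\{\alpha_n\}\subset(0,1)$ satisfies $\alpha_n\to0$ and $\sum\alpha_n=\infty$. An *interval* is a finite set of consecutive positive integers. We write $e(\mathcal J)=\sum_{k\in\mathcal J}e_k$, and in particular $c^2(\mathcal J)=\sum_{k\in\mathcal J}c_k^2$. An interval is *late* if its first element is sufficiently large.

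**Definition 2.3.** A nonnegative sequence $\{e_n\}$ is *negligible* if, for every $\delta>0$, we have $e(\mathcal J)\le\delta(1+\alpha(\mathcal J))$ for all late intervals $\mathcal J$.

Summable sequences and sequences of order $o(\alpha_n)$ are negligible. Sums, positive multiples and shifts by one index preserve negligibility. A negligible sequence tends to zero.

The next lemma is a variant of Xu's lemma [17].

**Lemma 2.4.** *Let $U_n\ge0$, $a>0$, $R\ge0$, and let $\{e_n\}$ be negligible. If $U_{n+1}\le U_n-a\alpha_n(U_n-R)+e_n$ for large $n$, then $\limsup U_n\le R$.*

*Proof.* Fix $\delta>0$. If $U_k\ge R+\delta$ on a late interval $\mathcal J=[m,n]$, then

$$U_{n+1}\le U_m-a\delta\,\alpha(\mathcal J)+e(\mathcal J)\le U_m+\delta-\tfrac12a\delta\,\alpha(\mathcal J).$$

Hence $U_k<R+\delta$ infinitely often. For large $m$, the inequality $U_{m-1}<R+\delta$ implies $U_m\le R+2\delta$. Thus $U_n\le R+3\delta$ eventually. □

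We use three conditions on a positive sequence $\{c_n\}$.

- **(S1)** $\{c_n^2\}$ is negligible.
- **(S2)** The backlog (1.5) is negligible for every $\varepsilon>0$.
- **(R)** There is $B>0$ such that $0\le1/c_{n+1}-1/c_n\le B$ for all $n$.

Since $c_n^2\le b_n^\varepsilon+\varepsilon\alpha_n$, (S2) implies (S1). If $c_n=o(\sqrt{\alpha_n})$, every backlog is eventually zero, so (S2) holds.

**Lemma 2.5.** *Assume (R) and (S1), and suppose that $\{b_n^\varepsilon\}$ is not negligible. Let $N_0\ge1$ and $0<\rho\le\min\{1,1/(2B)\}$. Then there are $\delta>0$ and infinitely many disjoint intervals $\mathcal J$ (windows), each containing disjoint intervals $\mathcal I$ (blocks), such that*

$$|\mathcal I|\ge N_0,\qquad c(\mathcal I)\le\rho,\qquad\max_{\mathcal I}c_k\le2\min_{\mathcal I}c_k,\qquad\varepsilon\alpha(\mathcal I)\le c^2(\mathcal I),\tag{2.1}$$

$$\sum_{\mathcal I\subset\mathcal J}c(\mathcal I)^2\ge\delta(1+\alpha(\mathcal J)).\tag{2.2}$$

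*Proof.* By (R), $c_k/c_{k+1}\le1+Bc_k$. Since $e^{1/2}<2$, the second property in (2.1) implies the third. The second and fourth imply that $\alpha(\mathcal I)\to0$ as $\min\mathcal I\to\infty$.

Call a maximal set of consecutive indices with $b_k^\varepsilon>0$ an *excursion*. If an excursion $\mathcal E$ starts at $m$, then

$$b_k^\varepsilon=c^2([m,k])-\varepsilon\alpha([m,k])>0\qquad(k\in\mathcal E).$$

So every initial segment of $\mathcal E$ has the fourth property, and $\mathcal E$ is finite by (S1).

Suppose that infinitely many excursions satisfy $c(\mathcal E)>\rho$. In each, take the longest initial segment $\mathcal I$ with $c(\mathcal I)\le\rho$. Then $c(\mathcal I)\to\rho$ and $|\mathcal I|\to\infty$. The late segments work with $\mathcal J=\mathcal I$ and $\delta=\rho^2/2$.

Otherwise, every late excursion satisfies $c(\mathcal E)\le\rho$, and therefore

$$b^\varepsilon(\mathcal E)\le|\mathcal E|\,c^2(\mathcal E)\le4c(\mathcal E)^2.$$

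There are $\delta_1>0$ and arbitrarily late intervals with $b^\varepsilon(\mathcal J)>\delta_1(1+\alpha(\mathcal J))$. Enlarge $\mathcal J$ to contain every excursion it meets. For late $\mathcal J$ this adds at most $1$ to $\alpha(\mathcal J)$, so the inequality persists with $\delta_1/2$.

By (S1), excursions shorter than $N_0$ contribute at most $N_0c^2(\mathcal J)\le\frac{\delta_1}4(1+\alpha(\mathcal J))$. Taking the other excursions as blocks gives (2.2) with $\delta=\delta_1/16$. □

## 3. Main results

**Assumption 3.1.**

- **(A1)** $C\subset\mathcal H$ is nonempty, closed and convex, and $S:C\to C$ is continuous and pseudocontractive.
- **(A2)** $\mathcal A$ is maximal monotone.
- **(A3)** $f:\mathcal H\to\mathcal H$ is monotone and uniformly continuous on bounded sets.
- **(A4)** $\Gamma\neq\emptyset$.
- **(A5)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- **(A6)** $\gamma\in(0,2)$, $\inf\sigma_n>0$, $\sigma_n\le\sigma\le1$ and $\inf\lambda_n>0$.

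Condition (A1) ensures the properties of $S_\lambda$ that [1] uses, and it allows $C=\mathcal H$. The lower bound on $\lambda_n$ is absent from [1] but cannot simply be omitted. Indeed, for $\mathcal H=C=\mathbb R$, $\mathcal A=f=0$, $S\equiv1$, $\theta=0$ and $\lambda_n=\alpha_n^2$, we get $|x_{n+1}|\le(1-\alpha_n)|x_n|+\alpha_n^2$. Thus $x_n\to0\notin\Gamma$.

**Algorithm 3.2.**

**Initialization.** Choose $\theta\in[0,1]$, positive numbers $c_n$, and $x_0,x_1\in\mathcal H$.

**Step 1.** Choose any $\theta_n$ satisfying (1.3), and put

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad\nu_n=(1-\alpha_n)w_n.$$

**Step 2.** Write $u_n(\mu)=J_\mu^{\mathcal A}(\nu_n-\mu f\nu_n)$. Select $\mu_n$ by one of the following rules, the same for all $n$.

- **(M1)** If $f$ is $L$-Lipschitz, take $\mu_n$ in a fixed compact subinterval of $(0,1/L)$.
- **(M2)** Fix $\bar\mu>0$ and $\ell\in(0,1)$. As in Tseng [16], take the largest $\mu\in\{\bar\mu2^{-j}:j\ge0\}$ such that $\mu\|f\nu_n-fu_n(\mu)\|\le\ell\|\nu_n-u_n(\mu)\|$.

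Put $u_n=u_n(\mu_n)$ and $d_n=\nu_n-u_n-\mu_n(f\nu_n-fu_n)$.

**Step 3.** Put $\beta_n=\langle\nu_n-u_n,d_n\rangle/\|d_n\|^2$, with $\beta_n=1$ if $d_n=0$, and compute

$$y_n=\nu_n-\gamma\beta_nd_n,\qquad x_{n+1}=(1-\sigma_n)y_n+\sigma_nS_{\lambda_n}y_n.$$

A *run* is a sequence generated by any admissible choice of $x_0,x_1,\theta_n,\mu_n,\lambda_n,\sigma_n$.

### 3.1. Sufficient conditions

Put $z=P_\Gamma0$ and

$$\phi_n=\|x_n-z\|^2,\quad\psi_n=\|w_n-z\|^2,\quad\Delta_n=x_n-x_{n-1},\quad h_n=x_{n+1}-w_n.$$

Then $\|\Delta_{n+1}\|\le\|h_n\|+c_n$, and

$$\psi_n-\phi_n=\theta_n(\phi_n-\phi_{n-1})+\theta_n(1+\theta_n)\|\Delta_n\|^2.\tag{3.1}$$

**Lemma 3.3.** *Under Assumption 3.1, rule (M2) terminates, and every run satisfies*

$$\phi_{n+1}\le\|\nu_n-z\|^2-\kappa\|x_{n+1}-\nu_n\|^2.\tag{3.2}$$

*If $\nu_n\rightharpoonup x^*$ and $x_{n+1}-\nu_n\to0$ along a subsequence, then $x^*\in\Gamma$.*

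*Proof.* The point $u_n(\mu)$ is the resolvent at $\nu_n$ of the operator $x\mapsto\mathcal Ax+f\nu_n$, so Lemma 2.2(2) applies. If every trial step were rejected, then

$$\|\nu_n-u_n(\mu)\|/\mu<\|f\nu_n-fu_n(\mu)\|/\ell\tag{3.3}$$

for all trial values. The right side is bounded as $\mu\downarrow0$, so $u_n(\mu)\to\nu_n$. Both sides then tend to zero. The left side is nonincreasing in $\mu$, so it vanishes identically. This contradicts rejection.

Under either rule, $\mu_n\|f\nu_n-fu_n\|\le\ell\|\nu_n-u_n\|$ for a fixed $\ell<1$. Hence $\beta_n>0$ and

$$\|y_n-\nu_n\|\ge\gamma\tfrac{1-\ell}{1+\ell}\|\nu_n-u_n\|.$$

Since $d_n/\mu_n\in(\mathcal A+f)u_n$, monotonicity gives $\langle d_n,\nu_n-z\rangle\ge\beta_n\|d_n\|^2$. Firm nonexpansiveness gives $\langle y_n-S_{\lambda_n}y_n,y_n-z\rangle\ge\|y_n-S_{\lambda_n}y_n\|^2$. Expanding the squares, we obtain

$$\phi_{n+1}\le\|\nu_n-z\|^2-\tfrac{2-\gamma}\gamma\|y_n-\nu_n\|^2-\tfrac{2-\sigma}\sigma\|x_{n+1}-y_n\|^2.\tag{3.4}$$

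The Cauchy–Schwarz inequality and (1.4) now give (3.2).

Along the given subsequence, $\|\nu_n-z\|^2-\phi_{n+1}\to0$. By (3.4), the vectors $y_n-\nu_n$, $\nu_n-u_n$ and $y_n-S_{\lambda_n}y_n$ tend to zero. Since $(y_n-S_{\lambda_n}y_n)/\lambda_n\in\mathcal BS_{\lambda_n}y_n$, we get $x^*\in F(S)$.

If $\mu_n$ is bounded away from zero along a further subsequence, then $d_n/\mu_n\to0$ there, so $x^*\in\Omega$. Otherwise (M2) is in use and $2\mu_n$ is eventually a rejected value. The point $\tilde u_n=u_n(2\mu_n)$ satisfies $\|\nu_n-\tilde u_n\|\le2\|\nu_n-u_n\|\to0$. By (A3) and (3.3),

$$(\mathcal A+f)\tilde u_n\ni\frac{\nu_n-\tilde u_n}{2\mu_n}-f\nu_n+f\tilde u_n\to0.$$

Again $x^*\in\Omega$. □

The next estimate does not require the run to be bounded.

**Lemma 3.4.** *For each run and each $\varepsilon>0$ there is $M$ such that, for all large $n$,*

$$\phi_{n+1}\le(1-\alpha_n)\psi_n-(\kappa-M\alpha_n)\|h_n\|^2+\varepsilon\alpha_n.\tag{3.5}$$

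*Proof.* We have $x_{n+1}-\nu_n=h_n+\alpha_nw_n$ and

$$\|\nu_n-z\|^2=(1-\alpha_n)\psi_n+\alpha_n\|z\|^2-\alpha_n(1-\alpha_n)\|w_n\|^2.$$

Thus (3.2) gives $\phi_{n+1}\le(1-\alpha_n)\psi_n-\kappa\|h_n\|^2+\alpha_nQ_n$, where

$$Q_n=\|z\|^2-(1-\alpha_n)\|w_n\|^2+2\kappa\|h_n\|\|w_n\|.$$

If the claim fails, there are $n_j\to\infty$ with $Q_{n_j}>\varepsilon+j\|h_{n_j}\|^2$. For large $n$,

$$Q_n\le\|z\|^2-\tfrac14\|w_n\|^2+4\kappa^2\|h_n\|^2.$$

So $\{w_{n_j}\}$ is bounded and $h_{n_j}\to0$. Pass to a subsequence with $w_{n_j}\rightharpoonup x^*$. Lemma 3.3 gives $x^*\in\Gamma$. Hence $\limsup Q_{n_j}\le\|z\|^2-\|x^*\|^2\le0$, a contradiction. □

**Theorem 3.5.** *Under Assumption 3.1, every run of Algorithm 3.2 converges strongly to $P_\Gamma0$ in each of the following cases:*

- **(a)** *$\theta\le\theta_*$, in which case the second inequality in (1.3) may be dropped;*
- **(b)** *$\theta<1$ and (S1) holds;*
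- **(c)** *$\theta=1$, and (R) and (S2) hold;*
- **(d)** *$\{c_n\}$ is negligible.*

Case (d) is a routine extension of the condition $c_n=o(\alpha_n)$. We include it so that the theorem covers that condition without assuming (R).

*Proof.* For $\theta<1$ we use the weights of Attouch and Cabot [3],

$$t_n=1+\sum_{j\ge n}\prod_{k=n}^j\theta_k.$$

They satisfy $t_n=1+\theta_nt_{n+1}$ and $1\le t_n\le T:=1/(1-\theta)$. Put

$$\tilde x_n=x_n+(t_n-1)\Delta_n,\qquad V_n=\phi_n+(t_n-1)(\phi_n-\phi_{n-1}).$$

Direct expansion and (3.1) give

$$\|\tilde x_n-z\|^2=V_n+t_n(t_n-1)\|\Delta_n\|^2,\tag{3.6}$$

$$V_{n+1}-V_n=t_{n+1}\big[\phi_{n+1}-\psi_n+\theta_n(1+\theta_n)\|\Delta_n\|^2\big].\tag{3.7}$$

**Case (a).** We may take $\theta=\theta_*$. Put $r_n=\theta_n/\theta\in[0,1]$ and

$$\bar\kappa=\kappa(1-\theta)=\frac{\theta(1+\theta)}{1-\theta},\qquad E_n=V_n+\bar\kappa t_n\|\Delta_n\|^2.$$

We have $\bar\kappa+1-t_n\ge\theta^2/(1-\theta)$. So (3.6) provides $K\ge1$, depending only on $\theta$, such that

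$$\phi_n\le KE_n,\qquad E_n\le K(\psi_n+\|\Delta_n\|^2).$$

We also have $t_{n+1}\theta_n=t_n-1\le\theta t_n$ and

$$\kappa\|h_n\|^2=\bar\kappa\|\Delta_{n+1}\|^2-\bar\kappa\theta_nr_n\|\Delta_n\|^2+\kappa\theta\|\Delta_{n+1}-r_n\Delta_n\|^2,$$

$$\theta(1+\theta_n+\bar\kappa r_n)=\bar\kappa-\theta(\theta+\bar\kappa)(1-r_n).$$

Substitution in (3.7) yields

$$\begin{aligned}E_{n+1}-E_n\le{}&t_{n+1}\big[\phi_{n+1}-\psi_n+\kappa\|h_n\|^2\big]\\&-\kappa\theta\|\Delta_{n+1}-r_n\Delta_n\|^2-\theta(\theta+\bar\kappa)(1-r_n)\|\Delta_n\|^2.\end{aligned}$$

The second line is at most $-\eta\|\Delta_{n+1}-\Delta_n\|^2$, where $\eta=\frac\theta2\min\{\kappa,\theta+\bar\kappa\}$. Fix $\varepsilon>0$. By (3.5), with $M'=4TM+1$ and $n$ large,

$$E_{n+1}\le\Big(1-\frac{\alpha_n}K\Big)E_n-\eta\|\Delta_{n+1}-\Delta_n\|^2+\alpha_n\Big[M'\max_{k=n,n+1}\|\Delta_k\|^2+T\varepsilon\Big].\tag{3.8}$$

Fix an integer $N$ with $N^2\ge32K^2M'$. For $\mathcal J=[m,m+N-1]$, put $\Sigma=\sum_{k\in\mathcal J}\|\Delta_{k+1}-\Delta_k\|^2$. Each of $\Delta_m,\dots,\Delta_{m+N}$ lies within $\sqrt{N\Sigma}$ of $(x_{m+N}-x_m)/N$. Hence

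$$\|\Delta_k\|^2\le2N\Sigma+4K(E_m+E_{m+N})/N^2\qquad(m\le k\le m+N).$$

Put $a=\alpha(\mathcal J)/(8K)$. For large $m$, iterating (3.8) over $\mathcal J$ gives

$$E_{m+N}\le(1-4a)E_m+a(E_m+E_{m+N})+8KTa\varepsilon-\big(\tfrac\eta2-2M'N\alpha(\mathcal J)\big)\Sigma.$$

The last bracket is eventually positive, so

$$E_{m+N}\le E_m-\frac{2a}{1-a}(E_m-4KT\varepsilon).$$

On each residue class modulo $N$, the coefficients $2a/(1-a)$ tend to zero and have infinite sum. Lemma 2.4 with these weights gives $\limsup E_n\le4KT\varepsilon$. Since $\varepsilon$ is arbitrary, $x_n\to z$.

**Case (b).** Put $U_n=\|\tilde x_n-z\|^2$. Since $t_n\ge1+\theta_n$, (3.6) and (3.7) imply

$$U_{n+1}-U_n\le t_{n+1}\big[\phi_{n+1}-\psi_n+(t_{n+1}-1)\|\Delta_{n+1}\|^2\big].$$

By (1.3), with $K$ denoting constants that depend only on $\theta$ and $\kappa$,

$$(t_{n+1}-1)\|\Delta_{n+1}\|^2\le Tc_{n+1}(\|h_n\|+c_n)\le\tfrac\kappa2\|h_n\|^2+K(c_n^2+c_{n+1}^2).$$

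Also $\|\tilde x_n-w_n\|\le Tc_n$, so $\psi_n\ge\frac12U_n-T^2c_n^2$. For large $n$, (3.5) therefore gives

$$U_{n+1}\le U_n-\tfrac12\alpha_n(U_n-2T\varepsilon)+K(c_n^2+c_{n+1}^2).$$

By Lemma 2.4, and since $\varepsilon$ is arbitrary, $U_n\to0$. Finally, $\|x_n-\tilde x_n\|\le Tc_n\to0$.

**Case (c).** The weights $t_n$ may now be infinite, so we compare $\psi_n-\phi_n$ with a backlog. Fix $R_0>0$ and put

$$X=\max\{360,32/\kappa\},\qquad K=\frac{6B}{R_0}+\frac{X+4}{R_0^2},\qquad b_n=b_n^{1/(2K)}.$$

The sequence $e_n=Kb_{n-1}+(X+4)^2c_n^2/(XR_0^2)$ is negligible. Choose $n_0$ so that, beyond $n_0$:

- (3.5) holds with $\varepsilon=R_0^2/2$, and $M\alpha_n\le\kappa/2$;
- $Bc_n\le1/5$ and $c_n\le2R_0/5$;
- $e(\mathcal J)\le\frac1{10}(1+\alpha(\mathcal J))$ for every interval.

Let $R\ge R_0$, and suppose that $R^2\le\psi_k\le9R^2$ on $\mathcal J=[m,n]$, where $m\ge n_0$. We claim that

$$\phi_{n+1}\le\phi_m+\tfrac15R^2-\tfrac25R^2\alpha(\mathcal J).\tag{3.9}$$

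Put $g_k=[\psi_k-\phi_k]_+$ and $\omega_k=[g_k-KR^2b_{k-1}]_+/c_k$. For $k\in\mathcal J$ we have $g_k\le2c_k\sqrt{\psi_k}$, so $\omega_k\le6R$. From (3.5) and (3.1),

$$\phi_{k+1}-\phi_k\le g_k-\tfrac12R^2\alpha_k-\tfrac\kappa2\|h_k\|^2,\tag{3.10}$$

$$g_{k+1}\le\theta_{k+1}\big[g_k-\tfrac12R^2\alpha_k\big]_++2c_{k+1}\|\Delta_{k+1}\|.$$

By (1.5), $g_k-\frac12R^2\alpha_k\le c_k\omega_k-KR^2c_k^2+KR^2b_k$. Since $\theta_{k+1}\le1$ and $c_k/c_{k+1}\le1+Bc_k$, it follows that

$$\omega_{k+1}\le\theta_{k+1}(1+Bc_k)[\omega_k-KR^2c_k]_++2\|\Delta_{k+1}\|.$$

We deduce that

$$\omega_{k+1}^2\le\omega_k^2-Xc_k\omega_k+16\|h_k\|^2+(X+4)^2c_k^2.\tag{3.11}$$

Suppose first that $\|\Delta_{k+1}\|\le2c_{k+1}$. Since $KR^2\ge6BR+X+4$, we get $\omega_{k+1}\le\max\{\omega_k-Xc_k,4c_k\}$. If $\omega_k\ge(X+4)c_k$, then $\omega_{k+1}^2\le\omega_k(\omega_k-Xc_k)$. Otherwise $\omega_{k+1}^2+Xc_k\omega_k\le(X+4)^2c_k^2$. Both alternatives give (3.11).

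If instead $\|\Delta_{k+1}\|>2c_{k+1}$, then $\theta_{k+1}<1/2$. Hence $\omega_{k+1}\le\frac35\omega_k+2(\|h_k\|+c_k)$, and

$$\omega_{k+1}^2\le\tfrac34\omega_k^2+16\|h_k\|^2+16c_k^2.$$

Together with $Xc_k\omega_k\le\frac14\omega_k^2+X^2c_k^2$, this again gives (3.11).

Divide (3.11) by $X$, add (3.10), and use $g_k\le c_k\omega_k+KR^2b_{k-1}$. The result is

$$\phi_{k+1}+\omega_{k+1}^2/X\le\phi_k+\omega_k^2/X+R^2\big(e_k-\tfrac12\alpha_k\big).$$

Summing over $\mathcal J$ and using $\omega_m^2/X\le R^2/10$ proves (3.9).

Next we show that, for $R\ge R_0$ and $j\ge n_0$,

$$\psi_j<R^2\quad\Longrightarrow\quad\sqrt{\psi_n}\le\tfrac32R\ \text{ for all }n\ge j.\tag{3.12}$$

Assume the bound up to $n$, and let $m-1\le n$ be the last index with $\psi_{m-1}<R^2$. By (3.5), $\phi_m<R^2$. Either $m=n+1$ or (3.9) applies to $[m,n]$. In both cases $\phi_{n+1}\le\frac65R^2$. Thus $\sqrt{\psi_{n+1}}\le\frac{11}{10}R+c_{n+1}\le\frac32R$, which proves (3.12).

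Taking $R$ large in (3.12) shows that $\bar R=\limsup\sqrt{\psi_n}$ is finite. Suppose $\bar R\ge2R_0$, and take $R=\bar R/2$. Eventually $\psi_n\le9R^2$. By (3.9) and $\sum\alpha_n=\infty$, some large $j$ has $\psi_j<R^2$. Then (3.12) gives $\bar R\le\frac34\bar R$, a contradiction. Since $R_0$ is arbitrary, $w_n\to z$, and hence $x_n\to z$.

**Case (d).** Put $U_n=\sqrt{\phi_n+\varepsilon}$ and $Y_n=\sqrt{\psi_n+\varepsilon}$, so that $\sqrt\varepsilon\le Y_n\le U_n+c_n$. For large $n$, (3.5) gives $U_{n+1}^2\le Y_n^2-\alpha_n(Y_n^2-2\varepsilon)$. By concavity of the square root,

$$U_{n+1}\le Y_n-\tfrac12\alpha_n(Y_n-2\sqrt\varepsilon)\le U_n-\tfrac12\alpha_n(U_n-2\sqrt\varepsilon)+c_n.$$

Lemma 2.4 completes the proof. □

### 3.2. Necessary conditions

Let $\mathcal H=C=\mathbb C\times\mathbb R\cong\mathbb R^3$, with points $x=(q,p)$. For $\tau>0$ and $D=\mathbb C\times[-1,3]$, define

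$$\mathcal A(q,p)=\Big((1+i\tau)q,\ \tfrac14|q|^2(p-1)\Big)+N_D(q,p),\qquad f=0,\qquad S(q,p)=((1-i)q,\ p).\tag{3.13}$$

The idea is that inertia sustains an oscillation in $q$ of size $c_n$. This oscillation pushes $p$ along the solution set with a force of size $c_n^2$.

The mapping $I-S$ is linear and skew, so $S$ is pseudocontractive. On $D$, the derivative of the single-valued part of $\mathcal A$ has, in a direction $(q',p')$, the quadratic form

$$|q'|^2+\tfrac12(p-1)\operatorname{Re}(\bar qq')\,p'+\tfrac14|q|^2p'^2\ \ge\ \big(|q'|-\tfrac12|q||p'|\big)^2.$$

So $\mathcal A$ is maximal monotone by Lemma 2.2(4). Moreover, $\Gamma=\{0\}\times[-1,3]$ and $P_\Gamma0=0$.

Take $\sigma_n=\sigma$. Since $f=0$, we have $\beta_n=1$, and (M1) allows any finite set of step sizes. Write $x_n=(q_n,p_n)$, $w_n=(\hat q_n,\hat p_n)$ and $\Delta_n=(\Delta q_n,\Delta p_n)$. The normal cone affects only the real coordinate, so

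$$q_{n+1}=(1-\alpha_n)\,\chi(\mu_n,\lambda_n)\,\hat q_n,\tag{3.14}$$

where

$$\chi(\mu,\lambda)=\frac{1+(1-\gamma)\mu(1+i\tau)}{1+\mu(1+i\tau)}\cdot\frac{1+(1-\sigma)i\lambda}{1+i\lambda},\qquad|\chi|<1.$$

If $\|(q,p)\|\le\frac12$, the real coordinate of $J_\mu^{\mathcal A}(q,p)$ is $p+k(1-p)/(1+k)$, where $k=\frac\mu4|q|^2/|1+\mu(1+i\tau)|^2$. Hence, whenever $\|w_n\|\le\frac12$,

$$\Delta p_{n+1}=\theta_n\Delta p_n+\pi_n-\alpha_n\hat p_n,\qquad K^{-1}|q_{n+1}|^2\le\pi_n\le K|q_{n+1}|^2.\tag{3.15}$$

The constant $K$ is uniform over any finite set of pairs $(\mu,\lambda)$ with $\chi\ne0$.

**Lemma 3.6.** *Let $\vartheta\in(\theta_*,1)$. There are $\tau>0$ and two pairs $(\mu,\lambda)$, with multipliers $\chi_1$ and $\chi_2$, such that:*

1. *$\chi_1$ is as close to $1$ as we wish, the first pair has $\lambda<1$, and the equation $\zeta^2=\chi_1((1+\vartheta)\zeta-\vartheta)$ has roots with $|\zeta_1|>1$ and $|\zeta_2|\le\vartheta$;*
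2. *the equation $\zeta^2=\chi_2(2\zeta-1)$ has roots with $|\zeta_+|=1$ and $|\zeta_-|=|\chi_2|\in(0,1)$.*

*Proof.* (1) For small $s>0$, take $\mu=s^3$, $\mu\tau=\kappa s/(2-\gamma)$ and $\lambda=\kappa s/(2-\sigma)$. Since

$$\log\frac{1+(1-\gamma)u}{1+u}=-\gamma u+\tfrac12\gamma(2-\gamma)u^2+O(u^3),$$

the definition of $\kappa$ gives $\log\chi_1=-is-\frac12\kappa s^2+O(s^3)$. With $\zeta=e^\xi$, the equation becomes

$$\log\chi_1=(1-\vartheta)\xi+\tfrac12\vartheta(1+\vartheta)\xi^2+O(\xi^3).$$

By the inverse function theorem it has a solution $\xi=-is/(1-\vartheta)+O(s^2)$. Taking real parts,

$$(1-\vartheta)\operatorname{Re}\xi=\frac{s^2}2\Big(\frac{\vartheta(1+\vartheta)}{(1-\vartheta)^2}-\kappa\Big)+O(s^3)>0.$$

The bound on $\zeta_2$ follows from $\zeta_1\zeta_2=\vartheta\chi_1$.

(2) Keep $\tau$ fixed. The roots $\chi\pm\sqrt{\chi^2-\chi}$ have product $\chi$, and their larger modulus is continuous in $(\mu,\lambda)$. As $\mu\to0$ and $\lambda\to\infty$, this modulus tends to $\sqrt{1-\sigma}<1$. For $\mu=\lambda=s\to0$, the roots are

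$$1\pm\sqrt s\,\sqrt{-\gamma-i(\gamma\tau+\sigma)}+O(s).$$

The second square root has nonzero real part, so one root has modulus greater than $1$. The intermediate value theorem gives the required pair. □

**Theorem 3.7.** *Let $\gamma\in(0,2)$, $\sigma\in(0,1]$ and $\theta\in(\theta_*,1]$. There is a problem (3.13), depending only on these three numbers, with the following property. Let $\{\alpha_n\}$ satisfy (A5) and let $\{c_n\}$ be nonincreasing. Suppose that either*

- **(I)** *(S1) fails, or*
- **(II)** *$\theta=1$, (R) and (S1) hold, and (S2) fails.*

*Then some run of Algorithm 3.2 on this problem does not converge.*

*Proof.* We may assume $c_n\to0$. In case (II) this is automatic. In case (I), if $c_n\not\to0$, replace $c_n$ by $\min\{c_n,\sup_{k\ge n}\sqrt{\alpha_k}\}$. This only restricts the runs, and (S1) still fails. In both cases $\sum c_n=\infty$.

Take $\vartheta=\theta$ if $\theta<1$, and any $\vartheta\in(\theta_*,1)$ otherwise. Put $r=1-\vartheta$, use the two pairs of Lemma 3.6, and start from $x_0=x_1=(1,0)$.

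A number $\varepsilon_0\in(0,1/6]$ will be chosen small, and then an index $n_0$ large. Steps 1 and 2 concern times after $n_0$. The letter $K$ denotes constants, possibly different at each occurrence, that are independent of $\varepsilon_0$, the time and the run.

**Step 1: rest steps and cruise steps.** Both kinds of step use the first pair. A *rest step* has $\theta_n=0$. A *cruise step* has $\theta_n=\min\{\vartheta,c_n/\|\Delta_n\|\}$.

Call a time $n$ *aligned* if $q_n\ne0$ and $|\Delta q_n|\le r|q_n|$. Consider a cruise step from an aligned time, or a rest step with $q_n\neq0$. With $\chi'=(1-\alpha_n)\chi_1$, (3.14) gives

$$\frac{|\Delta q_{n+1}|}{|q_{n+1}|}\le\frac1{|\chi'|}\Big(|\chi'-1|+\frac{\vartheta r}{1-\vartheta r}\Big).$$

Since $\vartheta<1-\vartheta r$, we can fix $\chi_1$ so close to $1$ that, for $n\ge n_0$, this is at most $r$ and $|\chi'|\ge\frac12$. Then time $n+1$ is aligned.

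Put $Z_n=q_n-\zeta_2q_{n-1}$. At aligned times,

$$r^2|q_n|\le|Z_n|\le2|q_n|.$$

A cruise step has $|q_n|\le2|q_{n+1}|$, so $|Z_{n+1}|\ge e^{-G}|Z_n|$, where $e^{-G}=r^2/4$. If $\theta_n=\vartheta$, then $Z_{n+1}=\zeta_1Z_n-\alpha_n\chi_1\hat q_n$. In that case $|Z_{n+1}|\ge e^g|Z_n|$ for a fixed $g\in(0,1]$.

At aligned times define

$$L_n=\Big[\log\frac{e^{-G}r^2c_n}{2|Z_n|}\Big]_+.$$

Every cruise step satisfies

$$L_{n+1}\le L_n+G,\qquad\text{and}\qquad L_{n+1}\le[L_n-g]_+\ \text{ if }|\Delta p_n|\le c_n/2.\tag{3.16}$$

For the second inequality, note that $|Z_n|>r^2c_n/2$ forces $L_{n+1}=0$. Otherwise $|\Delta q_n|\le c_n/2$, so $\|\Delta_n\|\le c_n$ and $\theta_n=\vartheta$.

Call an aligned time *ready* if $L_n\le1$. At ready times, $|q_n|\ge c_n/K$. At the other aligned times, $|q_n|\le c_n$.

**Step 2: the routine used in case (II).** Fix $\varepsilon$ for which the backlog is not negligible, and require $\varepsilon_0\le\varepsilon$. Take windows and blocks from Lemma 2.5. The numbers $N_0$ and $\rho$ are specified below and do not depend on $\varepsilon_0$.

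Every run using our two pairs satisfies $|q_{n+1}|\le\max\{|\chi_1|,|\chi_2|\}(|q_n|+c_n)$. Since $c_n/c_{n+1}\to1$, there is a constant $K_0$ with $|q_n|\le K_0c_n$ for $n\ge n_0$. Choose $N_1\ge1$ such that $K_0|\chi_1|^{N_1}\le1/16$.

The *routine* in a block $\mathcal I$ starts at a ready time in the first half of $\mathcal I$. It consists of:

1. $N_1$ rest steps;
2. a *sprint* of $l=\lfloor|\mathcal I|/4\rfloor$ steps with the second pair, the first with $\theta_k=0$ and the others with $\theta_k=1$;
3. one rest step, followed by $N_2$ cruise steps.

With $N_0=4(N_1+N_2+1)$, the routine ends inside $\mathcal I$. We now check that it is admissible as long as the iterates have norm at most $\varepsilon_0$.

Write $\bar c=\max_{\mathcal I}c_k$. The first step has $\theta_k=0$. So at all later times of the routine, (3.15) and (2.1) give

$$|\Delta p_k|\le Kc^2(\mathcal I)+3\varepsilon_0\alpha(\mathcal I)\le K\rho\bar c\le c_k/2,\tag{3.17}$$

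provided $\rho$ is small.

At the start $j$ of the sprint, $\bar c/K\le|q_j|\le\bar c/16$. If the factors $1-\alpha_k$ were absent from (3.14), the sprint would give

$$q_{j+k}=\tfrac12(\zeta_+^k+\zeta_-^k)q_j.$$

The companion matrix of this recurrence has bounded powers. The factors $1-\alpha_k$ therefore change $q_{j+k}$ by at most $K(e^{K\alpha(\mathcal I)}-1)|q_j|$. Since $\alpha(\mathcal I)\to0$, late blocks satisfy

$$\tfrac14(1-|\chi_2|)|q_j|\le|q_{j+k}|\le2|q_j|\qquad(0\le k\le l).$$

Thus $|\Delta q_k|\le\bar c/4\le c_k/2$ at the sprint steps with $\theta_k=1$. Together with (3.17), this proves their admissibility by induction.

After the rest step in part 3, the time is aligned and $L_k\le K$. By (3.16) and (3.17), a fixed $N_2$ ensures that the routine ends with $L_k=0$.

Finally, if $\varepsilon_0/\varepsilon$ is small, a completed sprint increases $p$ by

$$p_{j+l}-p_j=\sum_{k=j}^{j+l-1}(j+l-k)(\pi_k-\alpha_k\hat p_k)\ge|\mathcal I|^2\bar c^2\Big(\frac1K-\frac{3\varepsilon_0}\varepsilon\Big)\ge\frac{c(\mathcal I)^2}{2K}.\tag{3.18}$$

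**Step 3: the run.** We alternate two kinds of phase.

A *rest phase* takes rest steps until a time after $n_0$ at which the last two iterates have norm at most $\varepsilon_0/2$. It ends by Theorem 3.5(a), and its last time is aligned.

An *active phase* takes cruise steps. In case (II), it also performs the routine once in each block whose first half contains a ready time of the phase, starting at the first such time. The phase stops as soon as $\|x_n\|>\varepsilon_0$.

By Steps 1 and 2, the run is admissible and $q_n$ never vanishes. If every active phase ends, the run does not converge. Suppose, therefore, that some active phase never ends. From then on,

$$|p_n|\le\varepsilon_0,\qquad|\Delta p_n|\le2\varepsilon_0,\qquad|\hat p_n|\le3\varepsilon_0.$$

**Step 4: the variation of $p$.** Call a step *slow* if it is not part of a sprint. Let $\mathcal J$ be a late interval in case (I), or a late window in case (II). By (3.15), a slow step satisfies

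$$[-\Delta p_{k+1}]_+\le\theta_k[-\Delta p_k]_++3\varepsilon_0\alpha_k.$$

Here $\theta_k\le\vartheta$, and $\theta_k=0$ immediately after a sprint. Summing shows that the total decrease of $p$ over the slow steps of $\mathcal J$ is at most $K\varepsilon_0(1+\alpha(\mathcal J))$. The net change of $p$ over $\mathcal J$ is at most $2\varepsilon_0$. With (3.18), we conclude that

$$\sum_{\substack{\mathcal I\subset\mathcal J\\\text{with a sprint}}}c(\mathcal I)^2+\sum_{\substack{k\in\mathcal J\\\text{slow}}}|\Delta p_{k+1}|\le K\varepsilon_0(1+\alpha(\mathcal J)).\tag{3.19}$$

**Step 5: times that are not ready.** Let $\mathcal D$ be the set of times of this phase that lie outside routines and are not ready. Its *components* are its maximal sets of consecutive times. Let $[m,n]$ be an initial segment of a component. For $k\in[m,n]$, (3.16) and $c_{k+1}\le c_k$ give

$$gc_k\le c_kL_k-c_{k+1}L_{k+1}+2(G+1)|\Delta p_k|.$$

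Hence

$$g\,c([m,n])\le c_mL_m+2(G+1)\sum_{k=m}^n|\Delta p_k|.\tag{3.20}$$

To bound the last sum, put $t_{n+1}=1$, $t_k=1+\theta_kt_{k+1}\le T:=1/r$, and $P_k=p_k+(t_k-1)\Delta p_k$. Then $P_{k+1}=P_k+t_{k+1}(\pi_k-\alpha_k\hat p_k)$ and $|P_k-\hat p_k|\le T|\Delta p_k|$. For $n_0$ large, it follows that

$$|P_{k+1}|\le(1-\alpha_k)|P_k|+T^2\alpha_k|\Delta p_k|+T\pi_k,$$

$$|\Delta p_{k+1}|\le(\vartheta+T\alpha_k)|\Delta p_k|+\alpha_k|P_k|+\pi_k.$$

We may assume $2T^2\alpha_k\le r/2$. On $\mathcal D$ we have $|q_{k+1}|\le2|q_k|\le2c_k$, so $\pi_k\le Kc_k^2$. Adding the two inequalities and summing yields

$$\sum_{k=m}^n|\Delta p_k|\le K\big(\varepsilon_0+c^2([m,n])\big).$$

Insert this in (3.20). Since $c_k\to0$, the term $c^2([m,n])$ can be absorbed, and

$$c([m,n])\le K(c_mL_m+\varepsilon_0).\tag{3.21}$$

In particular, every component is finite, because $\sum c_k=\infty$.

Routines end at ready times. So, except possibly for the first component, step $m-1$ is a cruise step with $L_{m-1}\le1<L_m$. By (3.16), $|\Delta p_{m-1}|>c_{m-1}/2$ and

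$$c_mL_m\le2(G+1)|\Delta p_{m-1}|\le K\varepsilon_0.$$

Now consider the components $[m,n]$ that meet $\mathcal J$. For those with $[m-2,n]\subset\mathcal J$, (3.20) gives $c([m,n])\le K\sum_{k=m-1}^n|\Delta p_k|$. These sums have disjoint index sets, and all their increments come from slow steps. So (3.19) bounds their total. At most two other components meet $\mathcal J$, and (3.21) bounds each contribution by $K\varepsilon_0$. Therefore

$$c(\mathcal D\cap\mathcal J)\le K\varepsilon_0(1+\alpha(\mathcal J)).\tag{3.22}$$

**Step 6: the contradiction.** In case (I), all steps are slow. At a ready time, (3.15) gives

$$c_k^2\le K\pi_{k-1}\le K\big(|\Delta p_k|+|\Delta p_{k-1}|+\varepsilon_0\alpha_{k-1}\big).$$

At the other times we use $c_k^2\le c_k$. By (3.19) and (3.22), every late interval satisfies $c^2(\mathcal J)\le K\varepsilon_0(1+\alpha(\mathcal J))$. For small $\varepsilon_0$, this contradicts the failure of (S1).

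In case (II), a late block without a sprint has its first half in $\mathcal D$. By (2.1), it satisfies $c(\mathcal I)^2\le c(\mathcal I)\le Kc(\mathcal D\cap\mathcal I)$. Hence (3.19) and (3.22) give

$$\sum_{\mathcal I\subset\mathcal J}c(\mathcal I)^2\le K\varepsilon_0(1+\alpha(\mathcal J))$$

for every late window. This contradicts (2.2) when $K\varepsilon_0<\delta$. □

### 3.3. The exact criterion

We say that $(\gamma,\sigma,\theta,\{\alpha_n\},\{c_n\})$ *guarantees convergence* if every run of Algorithm 3.2 converges strongly whenever Assumption 3.1 holds. Theorems 3.5 and 3.7 together prove the main result.

**Theorem 3.8.** *Let $\gamma\in(0,2)$, $\sigma\in(0,1]$ and $\theta\in[0,1]$. Let $\{\alpha_n\}$ satisfy (A5), and let $\{c_n\}$ be positive and nonincreasing.*

1. *If $\theta\le\theta_*$, convergence is guaranteed.*
2. *If $\theta_*<\theta<1$, convergence is guaranteed if and only if (S1) holds.*
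3. *If $\theta=1$ and (R) holds, convergence is guaranteed if and only if (S2) holds.*

*In each of these cases of guaranteed convergence, the limit is the point of $\Gamma$ of minimum norm.*

**Corollary 3.9.** *In the setting of Theorem 3.8, let $\theta_*<\theta\le1$, and suppose that $1/\alpha_{n+1}-1/\alpha_n\le B'$ for some $B'>0$ and all $n$. Then convergence is guaranteed if and only if $c_n=o(\sqrt{\alpha_n})$. Condition (R) is not needed.*

*Proof.* If convergence is guaranteed, (S1) holds by Theorem 3.7. Let $\mathcal J=[n-k,n]$ with $k=\lfloor1/(2B'\alpha_n)\rfloor$. Since $k\le n/2+O(1)$, these intervals become late. On $\mathcal J$ we have $\alpha_j\le2\alpha_n$, so $\alpha(\mathcal J)$ is bounded. Therefore $c_n^2/(2B'\alpha_n)\le c^2(\mathcal J)\to0$.

Conversely, let $c_n=o(\sqrt{\alpha_n})$ and define $1/\tilde c_n=\min_{k\le n}(1/c_k+n-k)$. Then $\tilde c_n\ge c_n$, $\tilde c_n\to0$, and $\{\tilde c_n\}$ satisfies (R). For a minimizing $k$,

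$$\frac{\tilde c_n^2}{\alpha_n}\le\frac{\min\{c_k^2,\tilde c_n^2\}}{\alpha_k}+B'\tilde c_n.$$

The right side tends to zero uniformly in $k$. So $\{\tilde c_n\}$ satisfies (S2), and Theorem 3.5(c) applies. □

For example, let $\theta_*<\theta\le1$, $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, and $c_n=n^{-b}$ with $b\ge0$. The exact condition is $b>a/2$, whereas the classical condition is $b>a$.

**Example 3.10.** The criteria (S1) and (S2) are different. Take $c_n=1/n$. Let $\alpha_n=1/(j+1)$ if $n=2^j$ with $j\ge1$, and $\alpha_n=2^{-n}$ otherwise. Then (R) and (S1) hold. On $\mathcal J=[2^j+1,2^{j+1}-1]$,

$$b_n^1\ge(n-2^j)4^{-j-1}-2^{-2^j}.$$

Thus $\liminf_jb^1(\mathcal J)\ge1/8$ while $\alpha(\mathcal J)\to0$, so (S2) fails. Convergence is guaranteed for every $\theta<1$, but not for $\theta=1$.

## 4. Application

### 4.1. Convex minimization with a fixed point constraint

Let $\Phi:\mathcal H\to\mathbb R$ be convex and differentiable, with $\nabla\Phi$ uniformly continuous on bounded sets. Let $\Psi:\mathcal H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Then $\partial\Psi$ is maximal monotone, and the zeros of $\partial\Psi+\nabla\Phi$ are the minimizers of $\Phi+\Psi$ [5]. Theorem 3.5 with $\mathcal A=\partial\Psi$ and $f=\nabla\Phi$ gives the following result.

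**Corollary 4.1.** *Assume (A1), (A5) and (A6), and let $\Gamma=\operatorname{argmin}(\Phi+\Psi)\cap F(S)$ be nonempty. Run Algorithm 3.2 with rule (M2) and*

$$u_n=\operatorname{prox}_{\mu_n\Psi}\big(\nu_n-\mu_n\nabla\Phi(\nu_n)\big).$$

*Under any of the conditions (a)–(d) of Theorem 3.5, $x_n$ converges strongly to $P_\Gamma0$.*

We do not claim that these conditions are necessary within this smaller class of problems.

**Remark 4.2.** Our results compare with earlier work as follows.

1. Theorem 3.7 of [1] is false with its printed hypothesis $c_n=o(\sigma_n)$. Take $\gamma=1$, $\sigma_n=\theta=1/2$, $\alpha_n=1/(n+2)$ and $c_n=n^{-1/2}$. Then $\theta_*=2\sqrt7-5<1/2$ and (S1) fails. Our Theorem 3.7 gives a nonconvergent run with constant $\mu_n$ and constant $\lambda_n\in(0,1)$.
2. The hypothesis $c_n=o(\alpha_n)$, used in the proof in [1] and in [15], is covered by Theorem 3.5(d). Parts (a)–(c) allow larger safeguards. Rule (M2) also removes the Lipschitz assumption of [1].
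3. The threshold in part (a) is the one from the weak convergence theory in [3, 12], and the second-difference term in its proof appears in [12]. Part (a) gives strong convergence, includes the threshold itself, and allows arbitrary $\theta_n\in[0,\theta_*]$.

## 5. Conclusion

For nonincreasing safeguards and arbitrary anchor weights satisfying (A5), we determined when the inertial proximal and contraction method is guaranteed to converge strongly. The answer is complete for $\theta<1$. For $\theta=1$ it is complete when the increments of either $1/c_n$ or $1/\alpha_n$ are bounded above. Exact criteria for nonmonotone safeguards, and for $\theta=1$ without either regularity condition, are not obtained here.
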